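# The Value of Perfect Forecasts for Large Storage in a Power Network

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much of the cost of operating storage in a power network is due to not knowing the future. The network has DC power flows, quadratic generation costs, free disposal, and finite-state Markov renewables. It is held fixed while all storage capacities grow in proportion to $E$, and its infinite-storage dispatch is assumed nondegenerate. We show that the cost in excess of the infinite-storage optimum is $(\Lambda_{\rm on}+o(1))/E^2$ without forecasts and $(\Lambda_{\rm off}+o(1))/E^2$ with a perfect forecast. Looking $o(E^2)$ slots ahead does not improve the first coefficient. Our main results bound $\rho=\Lambda_{\rm on}/\Lambda_{\rm off}$ in terms of the condition number $\kappa$ of a cost-weighted covariance of the fluctuations. Whenever $\kappa$ is finite, $2\le\rho\le O(\log^2 2\kappa)$, with no other dependence on network size, topology, or storage placement. No absolute constant can replace the upper bound: we construct meshed networks with $\rho=\Omega(\log\log\kappa)$.**

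***Index terms*—** Energy storage, DC power network, perfect foresight, look-ahead policy, Brownian control

## I. INTRODUCTION

Storage is often sized with models that know the weather in advance, and then operated by controllers that do not. The difference is hard to assess in a network, where dynamic programming has one state variable per device.

Lakshminarayana, Xu, Poor, and Quek [1] approached this problem with two algorithms. Their Lyapunov algorithm uses no forecast and has a guarantee of order $1/E$ relative to infinite storage; see also [2]. Their threshold heuristic looks a few slots ahead and performs better in simulations. This leaves open what the best policy of either kind achieves, and how much information about the future can be worth.

Inverse-square tradeoffs between buffering and convex cost go back to Berry and Gallager [3], and were attained up to logarithms for multiple queues by Neely [4]. Storage on regular grids is studied in [5]. The value of future information has been studied for admission control [6] and for worst-case resource procurement [7].

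Closest to our question is the problem of keeping one Brownian motion in $[-1,1]$ with the least quadratic effort. The optimal causal effort per unit time is $\pi^2/4$ [8], and the clairvoyant effort is $\pi^2/24$ [9]. These results use one-dimensional structure. In a network, the interval becomes a high-dimensional polytope, and the noise need not be aligned with either the polytope or the cost.

### A. Summary of Results

We prove three results for networks that are *regular* in the sense of Section II.

1. The optimal excess costs with and without foresight are $(\Lambda_{\rm off}+o(1))/E^2$ and $(\Lambda_{\rm on}+o(1))/E^2$, where the coefficients are values of a Brownian control problem (Theorem 1).
2. If $\kappa<\infty$, their ratio lies between $2$ and $O(\log^2 2\kappa)$ (Theorem 2). Thus, as the target excess cost tends to zero, an $O(\log 2\kappa)$-fold increase in storage replaces a perfect forecast.
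3. The ratio is unbounded over meshed networks, even with lossless storage and i.i.d. weather (Theorem 3).

The first result follows the usual weak-convergence scheme of heavy-traffic control [10]. The other two are the main contributions, and to our knowledge they are new for the Brownian problem as well.

Theorem 2 borrows the polynomial device from Pisier's $K$-convexity estimate [11], a use of Jensen's inequality from randomly centered small balls [12], [13], and Föllmer's drift [14]. The doubly exponential recursion behind Theorem 3 is reminiscent of balanced allocations [15].

Section II gives the model, Section III the large-storage limit, and Section IV the bounds on the value of forecasts. Section V contains examples, and Section VI concludes. The main proofs are in the appendices.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

*A. Energy Supply and Demand:* The weather $\omega[t]$ is an irreducible Markov chain on a finite set, with stationary law $(\pi_\omega)$. It may be periodic. The net demand at bus $i$ is $d_i(\omega)$. Generation $G_i$ lies in a bounded interval, which is $\{0\}$ at a bus without a generator. It costs $p_iG_i+q_iG_i^2$, with $q_i\ge0$.

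*B. Energy Storage:* Each bus $i$ in a set $\mathcal S$ has a device of capacity $2Ee_i$, with $e_i>0$. Measuring energy from half charge,
$$s[0]=0,\qquad s[t+1]=s[t]+z[t]\in E\mathcal B,\qquad \mathcal B=\prod_{i\in\mathcal S}[-e_i,e_i].$$
A change $z_i$ draws $Y_i=\max(z_i/\eta_{i,\rm ch},\,\eta_{i,\rm dis}z_i)$ from the grid, with efficiencies in $(0,1]$. Rate limits are finite and independent of $E$. We set $Y_i=0$ outside $\mathcal S$.

*C. Power Network Model:* Flows $P_{ij}=B_{ij}(\theta_i-\theta_j)$ satisfy
$$|P_{ij}|\le P_{ij}^{\max},\qquad d_i(\omega)+Y_i+\sum_jP_{ij}\le G_i .$$
The last inequality allows surplus energy to be discarded.

*D. Cost Model and Problem Formulation:* Let $c(\omega,z)$ be the least generation cost under these constraints. It is convex in $z$ and bounded on its compact domain. We assume that it is finite near $z=0$ for every $\omega$.

Let $f_{\rm on}(E)$ be the least long-run average expected cost when $z[t]$ may depend on the weather up to slot $t$. Let $f_{\rm LA}(E)$ allow dependence up to slot $t+T_{\rm LA}$, and let $f_{\rm off}(E)$ allow dependence on the entire weather sequence. The infinite-storage benchmark is $f_\infty=\bar c(0)$, where
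$$\bar c(u)=\min\Big\{\sum_\omega\pi_\omega c(\omega,z_\omega):\ \sum_\omega\pi_\omega z_\omega=u\Big\}.\tag{1}$$

*E. Regularity:* The network is **regular** if, for $u$ near $0$,
$$\bar c(u)=f_\infty+\lambda\cdot u+|Au|^2\tag{2}$$
for a matrix $A$ of full row rank $r\ge1$, and minimizers in (1) can be chosen with $z_\omega(u)=z^*_\omega+O(|u|)$.

The function $\bar c$ is always piecewise quadratic. Condition (2) says that $0$ is interior to a piece that is not affine. Congestion, losses, and binding rate limits are allowed. A lossy device that is never worth using typically creates a kink at $0$, and is then excluded.

Define
$$K=A\mathcal B,\qquad \Sigma=\lim_{T\to\infty}\frac1T\operatorname{Cov}\Big(\sum_{t<T}Az^*_{\omega[t]}\Big).$$
Let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $\Sigma$.

## III. OPTIMAL COST WITH LARGE STORAGE

Let $K\subset\mathbb R^r$ be any origin-symmetric convex body, and let $W$ be a Brownian motion with covariance $\Sigma$. A *control* is a random pair $(X_0,u)$ with
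$$X_t=X_0+W_t+\int_0^tu_s\,ds\in K\qquad(0\le t\le T).$$
Its *energy* is $\mathbb E\int_0^T|u_t|^2dt$. It is *causal* if, for each $t$, the increments of $W$ after $t$ are independent of $(X_s,W_s)_{s\le t}$.

Let $J_T^{\rm off}$ and $J_T^{\rm on}$ be the infimal energies of all controls and of causal controls. Both are superadditive in $T$, so we may define
$$\Lambda(K,\Sigma)=\lim_{T\to\infty} J_T/T=\sup_T J_T/T$$
in either case. Write $\lambda_D(K)$ for the first Dirichlet eigenvalue of $-\Delta$ on $K$.

**Lemma 1.** *Both $\Lambda_{\rm on}$ and $\Lambda_{\rm off}$ are finite, nonincreasing in $K$, and nondecreasing in $\Sigma$. Both satisfy*
$$\Lambda(aK,b\Sigma)=\frac{b^2}{a^2}\Lambda(K,\Sigma),\tag{3}$$
$$\Lambda(K_1+K_2,\Sigma_1+\Sigma_2)^{1/2}\le\Lambda(K_1,\Sigma_1)^{1/2}+\Lambda(K_2,\Sigma_2)^{1/2}.\tag{4}$$
*Moreover, $\Lambda_{\rm on}(K,I)=\lambda_D(K)$.*

Lemma 1 collects standard facts and is proved in Appendix A.

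**Theorem 1.** *Fix a regular network, and let $T_{\rm LA}=o(E^2)$. As $E\to\infty$,*
$$E^2(f_{\rm on}-f_\infty)\to\Lambda_{\rm on}(K,\Sigma),\qquad E^2(f_{\rm LA}-f_\infty)\to\Lambda_{\rm on}(K,\Sigma),$$
$$E^2(f_{\rm off}-f_\infty)\to\Lambda_{\rm off}(K,\Sigma).$$

Theorem 1 is proved in Appendix B.

*Remark III.1.* A fixed look-ahead window can improve on a particular forecast-free algorithm, as observed in [1]. Theorem 1 shows that it cannot improve the leading coefficient of the best one. □

## IV. THE VALUE OF A PERFECT FORECAST

For a regular network with nonsingular $\Sigma$, put
$$\rho=\frac{\Lambda_{\rm on}}{\Lambda_{\rm off}}=\lim_{E\to\infty}\frac{f_{\rm on}(E)-f_\infty}{f_{\rm off}(E)-f_\infty}.$$
To reach the same vanishing excess cost, a forecast-free operator needs asymptotically $\sqrt\rho$ times the storage of a clairvoyant one.

### A. An Upper Bound Independent of Network Size

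**Theorem 2.** *For every origin-symmetric convex body $K$, in any dimension, and every nonsingular $\Sigma$ with condition number $\kappa$, we have $\Lambda_{\rm off}>0$ and*
$$2\le\frac{\Lambda_{\rm on}(K,\Sigma)}{\Lambda_{\rm off}(K,\Sigma)}\le\min\big\{45\kappa^2,\ 461(6+\log_2\kappa)^2\big\}.$$
*In particular, these bounds hold for $\rho$ in every regular network with nonsingular $\Sigma$.*

Theorem 2 is proved in Appendix C. The logarithmic bound comes from transforming an optimal clairvoyant schedule in three stages.

1. *Linearize.* With $O(\ell)$ times the storage, the schedule becomes linear in the noise, except for a correction whose energy is exponentially small in $\ell$.
2. *Remove anticipation.* An average of time-dilated and phase-rotated copies makes the linear part causal, at a constant cost.
3. *Repair.* The linear policy occasionally overflows. Conditioning on no overflow produces a causal corrective drift.

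The last stage loses a power of $\kappa$, which the first stage absorbs when $\ell\approx\log_2\kappa$.

### B. No Universal Constant

**Theorem 3.** *There is an absolute constant $c>0$ such that, for every $\kappa_0\ge16$, some regular network with lossless storage and i.i.d. weather has*
$$\kappa\le\kappa_0\qquad\text{and}\qquad\rho\ge c\log\log\kappa_0 .$$

Theorem 3 is proved in Appendix D. A clairvoyant operator knows the few directions in which a high-dimensional fluctuation will arrive, and can prepare for them slowly and cheaply. The construction stacks $m$ such opportunities on separated time scales. The clairvoyant pays $O(m)$, while every causal policy pays $\Omega(m^2)$.

## V. EXAMPLES

### A. Single Bus Systems

If $r=1$ and $\Sigma\ne0$, then (3) and the constants of [8], [9] give $\rho=6$. For example, consider a single bus with i.i.d. net demand of variance $v^2$, lossless storage of capacity $E^{\max}$, positive marginal cost, and slack generator and rate limits. The two excess costs are asymptotic to
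$$\frac{\pi^2qv^4}{(E^{\max})^2}\qquad\text{and}\qquad\frac{\pi^2qv^4}{6(E^{\max})^2}.$$

### B. Arbitrary Topologies

In the following regime, $\kappa$ can be bounded without reference to the lines.

**Proposition 1.** *Consider a regular network in which every bus has lossless storage and a generator with $q_i>0$. Suppose the rate limits exceed all deviations of net demand from its mean $\bar d$. Suppose also that, in the optimal dispatch for $\bar d$, every generator is strictly within its limits and has positive marginal cost.*

*Let $D=\operatorname{diag}(q_i)$, and let $\Gamma$ be the long-run covariance of net demand. Then $\kappa$ is at most the condition number of $D^{1/2}\Gamma D^{1/2}$.*

*Proof.* Let $\Phi(d)$ be the dispatch cost at net demand $d$. By Jensen's inequality, $\bar c(u)=\Phi(\bar d+u)$ for small $u$, with $z^*_\omega=\bar d-d(\omega)$.

Near $\bar d$, generator limits are slack and no energy is discarded. Completing squares shows that $\Phi(d)$ is locally a constant plus the squared distance from $D^{1/2}d$ to a polyhedron. On each piece, the quadratic part of such a squared distance is an orthogonal projection. We may therefore take $A=RD^{1/2}$ with $RR^\top=I$. Then $\Sigma=RD^{1/2}\Gamma D^{1/2}R^\top$, and the claim follows. □

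For independent buses, this gives $\kappa\le\max_iq_i\Gamma_{ii}/\min_iq_i\Gamma_{ii}$, however large or congested the network is.

## VI. CONCLUSIONS

In a regular network with large storage and $\kappa<\infty$, perfect foresight improves the excess cost by a factor of at least two and at most polylogarithmic in $\kappa$. Some growth with $\kappa$ is unavoidable.

The bounds $\log\log\kappa$ and $\log^2\kappa$ do not match, and we have not determined the exact order. The limit in $E$ is taken for a fixed network, with no claim of uniformity. We do not claim that the policies are efficiently computable, and the networks of Theorem 3 are very large and artificial.

## APPENDIX A: PROOF OF LEMMA 1

We use four classical facts about a standard Brownian motion $B$; see [16] for the first three and [14] for the last.

- **(F1)** $-\frac2T\log\mathbb P(B_t\in K\text{ for }t\le T)\to\lambda_D(K)$. By Anderson's inequality, adding an independent initial value does not increase this probability.
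- **(F2)** If $\mathcal A$ is a symmetric set of paths and $h(0)=0$, then $\mathbb P(B-h\in\mathcal A)\ge\mathbb P(B\in\mathcal A)\exp(-\frac12\int|\dot h|^2)$.
- **(F3)** Conditioning on a symmetric convex event does not increase the second moment of a centered Gaussian linear functional. This follows from the Khatri–Šidák inequality.
- **(F4)** Under $\mathbb Q=\mathbb P(\cdot\mid\mathcal A)$, we have $dB=d\tilde B+v\,dt$, where $\tilde B$ is a Brownian motion for the same filtration, $v$ is adapted, and $\mathbb E_{\mathbb Q}\int|v|^2\le-2\log\mathbb P(\mathcal A)$. Conversely, an adapted drift that forces $B+\int v$ into $\mathcal A$ has energy at least $-2\log\mathbb P(B\in\mathcal A)$.

Taking conditional expectations given $W$ preserves feasibility and causality, and does not increase energy. Controls may therefore be taken to be functions of $W$, with $X_0$ deterministic in the causal case. Averaging $X(W)$ with $-X(-W)$ also makes them odd, hence of mean zero.

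Conditioning on one of two independent noise components gives monotonicity in $\Sigma$. Brownian scaling gives (3), and adding independent controls gives (4). Facts (F1) and (F4) give $\Lambda_{\rm on}(K,I)=\lambda_D(K)$, and hence finiteness. □

## APPENDIX B: PROOF OF THEOREM 1

Write $[w]$ for the $1/3$-Hölder seminorm of a path on the interval under consideration.

**Lemma 2.** *For $\varepsilon>0$, a path $w$ in a Euclidean space with $[w]<\infty$ has a nonanticipating approximation $h$ with*
$$h(0)=w(0),\qquad|h-w|\le\varepsilon,\qquad|\dot h|\le4\varepsilon^{-2}(1+[w])^8.$$

*Proof.* Let $\tau_0=0$, and let $\tau_j$ be the time at which the seminorm on $[0,t]$ first exceeds $j$. Set $w_j(t)=w(t\wedge\tau_j)-w(t\wedge\tau_{j-1})$, extended by zero to $t<0$. Then $[w_j]\le j$, and $w_j=0$ for $j>\lceil[w]\rceil$.

Average $w_j$ over the preceding $(\varepsilon/2j^3)^3$ units of time. The error is at most $\varepsilon/2j^2$, and the derivative is at most $4j^7/\varepsilon^2$. Sum over $j$ and add $w(0)$. □

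Define
$$g(\omega,z)=c(\omega,z)-c(\omega,z^*_\omega)-\lambda\cdot(z-z^*_\omega).$$
Varying one $z_\omega$ in (1) and using convexity of $\bar c$ shows that $g\ge0$. Since storage is bounded and $\sum_\omega\pi_\omega z^*_\omega=0$, the average cost of a policy minus $f_\infty$ equals the average of $g$.

By monotonicity we may take $E$ to be an integer. Let $w^E$ be the linear interpolation of $E^{-1}\sum_{k<E^2t}z^*_{\omega[k]}$. Solving the Poisson equation writes these sums as a martingale with bounded increments plus a bounded term. Consequently, from any initial weather state, $Aw^E$ converges weakly to $W$. All moments of $[w^E]$ on a fixed interval are bounded uniformly in $E$, by the Burkholder and Kolmogorov inequalities.

### A. Lower Bounds

Put $h_\omega(\mu)=\sup_z\{2\mu\cdot A(z-z^*_\omega)-g(\omega,z)\}\ge0$. For small $\mu$, (2) and convexity give
$$\sum_\omega\pi_\omega h_\omega(\mu)=\sup_u\{2\mu\cdot Au-\bar c(u)+f_\infty+\lambda\cdot u\}=|\mu|^2.\tag{5}$$

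Suppose that, along a sequence of policies with $E\to\infty$, the excess cost times $E^2$ tends to $D<\infty$. Fix an integer $T$. For each $E$, choose a window of $E^2T$ slots with $\mathbb E\sum g\le TD+o(1)$, and restart time there. Let
$$X^E_t=As[\lfloor E^2t\rfloor]/E\in K,\qquad p^E=X^E-Aw^E.$$
Apply the definition of $h_\omega$ with $\mu=\nu/E$. By (5) and convergence of empirical frequencies, on any dyadic interval $I$,
$$\sum_{k/E^2\in I}g(\omega[k],z[k])\ge2\nu\cdot\Delta_Ip^E-(1+o_{\mathbb P}(1))|I||\nu|^2-o(1),\tag{6}$$
uniformly for bounded $\nu$.

Pass to a joint weak limit of $Aw^E$ and the values of $X^E$ at dyadic times. Optimizing over $\nu$ in (6) and using Fatou's lemma gives
$$\mathbb E\sum_I|\Delta_Ip|^2/|I|\le TD$$
for every dyadic partition. By monotone convergence under refinement, $p$ extends to an absolutely continuous path with $\mathbb E\int|\dot p|^2\le TD$. Also $W+p\in K$. Hence $J_T^{\rm off}\le TD$.

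If $T_{\rm LA}=o(E^2)$, then $X^E_t$ depends on the weather only up to rescaled time $t+o(1)$. The Markov property and the functional central limit theorem show that the limiting control is causal. Hence $J_T^{\rm on}\le TD$. Now let $T\to\infty$.

### B. Upper Bounds

We treat both cases together. Every operation below preserves causality.

**Step 1: A plan in $K$.** Fix an integer $T$ and $\varepsilon,\delta>0$. Approximate a nearly optimal control in $L^2$ by one for which $X_0\in K$, $u$ is piecewise constant in time, and both are bounded continuous functions of the noise path. In the causal case, keep $X_0$ constant and $u$ nonanticipating. We can arrange that the energy is at most $J_T+\varepsilon$ and that $X$ leaves the interior of $(1+\varepsilon)K$ with probability less than $\delta$.

Apply this control to $Aw^E$. If such an exit occurs, switch to cancelling all subsequent noise by Lemma 2, with error in $\varepsilon K$. The resulting path satisfies
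$$X=Aw^E+p\in(1+2\varepsilon)K,\qquad|\dot p|\le C(1+[w^E])^8 .$$
By weak convergence and Cauchy–Schwarz, its energy has upper limit at most $J_T+\varepsilon+C'\sqrt\delta$, where $C'$ does not depend on $\delta$. Choose $\delta$ so that this is at most $J_T+2\varepsilon$.

**Step 2: A plan for the devices.** Triangulate $\partial K$, choose preimages in $\mathcal B$ of the vertices, and extend linearly on cones. This gives a positively homogeneous Lipschitz map $\psi$ with $A\psi(x)=x$ and $\psi(K)\subset\mathcal B$.

Let $A^+$ be a right inverse of $A$. The path $v=\psi(X)-w^E-A^+p$ lies in $\ker A$. Approximate it there by $\tilde v$ using Lemma 2, with error in $\varepsilon\mathcal B$. Then
$$S=w^E+A^+p+\tilde v\in(1+3\varepsilon)\mathcal B .$$
The drift $U$ of $S-w^E$ satisfies $AU=\dot p$ and $|U|\le C(1+[w^E])^{64}$.

Precede this plan by a transition of unit length. It moves linearly from the current state to $\psi(X_0)$, while cancelling the noise by Lemma 2 with error in $\varepsilon\mathcal B$. The final error is retained as a constant offset during the plan. The transition has energy at most $C_\varepsilon$, independently of $T$. Call the transition and plan together a *cycle*.

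**Step 3: Execution.** Divide a cycle into groups of $E$ slots. In each slot use $z_{\omega[t]}(\bar U/E)$, where $\bar U$ is the average planned drift over the preceding group, or zero in the first group.

With probability $1-o(E^{-2})$, both of the following hold throughout the cycle:

- $|U|\le E^{1/10}$, by the moment bounds;
- all empirical weather frequencies in all groups are within $E^{-1/3}$ of $\pi$, by the Azuma–Hoeffding inequality.

On this event, $z_\omega(u)-z^*_\omega=O(|u|)$ shows that $s/E$ follows the plan with uniform error $O(E^{1/10-1/3})$. By (2) and Jensen's inequality, the cycle has $\sum g\le(1+o(1))\int|AU|^2$.

Abandon the cycle if $|\bar U|>E^{1/10}$, or if the next move would deviate from the plan by more than $\varepsilon\mathcal B$. In that case, use its remainder and the following cycle to return to $s=0$ along a straight line. This is possible because $c(\omega,\cdot)$ is finite near $0$. Abandonment costs $O(E^2)$, so it contributes $o(1)$ in expectation.

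Every executed cycle starts with $s/E\in(1+5\varepsilon)\mathcal B$ and stays in $(1+7\varepsilon)\mathcal B$. Therefore
$$\limsup_{E\to\infty}E^2\big(f((1+7\varepsilon)E)-f_\infty\big)\le\frac{J_T+2\varepsilon+C_\varepsilon}{T+1}.$$
Let $T\to\infty$ and then $\varepsilon\to0$. Since $f_{\rm LA}\le f_{\rm on}$, all three limits follow. □

## APPENDIX C: PROOF OF THEOREM 2

### A. The Factor Two

Take a causal control that is an odd function of $W$, and apply it also to $\check W_t=W_{T-t}-W_T$. The path $X_{T-t}(\check W)$ is a control for $W$ with drift $-u_{T-t}(\check W)$.

This drift depends only on increments of $W$ after $t$. It is therefore independent of $u_t(W)$, and both have mean zero. Averaging the two controls halves the energy. Thus $\Lambda_{\rm off}\le\Lambda_{\rm on}/2$.

### B. An Entropy Estimate

**Lemma 3.** *Suppose $Z+h\in aK$ on $[0,T]$, where $Z$ is continuous and $h$ is absolutely continuous. Let $B'$ be an independent standard Brownian motion started at time $-1$. For fixed $a',b>0$,*
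$$-2\log\mathbb P\big(Z+\sqrt bB'\in(a+a')K\text{ on }[0,T]\big)\le\frac{\mathbb E|h_0|^2+\mathbb E\int_0^T|\dot h|^2}{b}+\Big(\frac{b\lambda_D(K)}{a'^2}+o(1)\Big)T .$$

*Proof.* Extend $h$ linearly to $h_{-1}=0$. Given $(Z,h)$, the event contains $\{\sqrt bB'-h\in a'K\text{ on }[-1,T]\}$. Apply (F2) and (F1), and then Jensen's inequality to $-\log$. □

Let $Z$ have covariance $\frac34I$, and take $a=\frac38$, $a'=\frac58$, $b=\frac14$. Let $h$ come from a nearly optimal clairvoyant control of $Z$ in $aK$. By (3), its energy rate tends to $4\Lambda_{\rm off}(K,I)$.

The process $Z+\sqrt bB'$ is a standard Brownian motion with an independent initial value. Lemma 3 and (F1) give
$$\lambda_D(K)\le16\Lambda_{\rm off}(K,I)+\tfrac{16}{25}\lambda_D(K),$$
so $\lambda_D(K)\le45\Lambda_{\rm off}(K,I)$.

Normalize $I/\kappa\preceq\Sigma\preceq I$, and write $\Lambda=\Lambda_{\rm off}(K,\Sigma)$. Lemma 1 yields
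$$\Lambda_{\rm on}(K,\Sigma)\le\lambda_D(K)\le45\kappa^2\Lambda .\tag{7}$$
This proves positivity of $\Lambda$ and the first upper bound.

### C. The Logarithmic Bound

Let $W=\sigma B$, where $\sigma=\Sigma^{1/2}$ and $B$ is a two-sided standard Brownian motion. Let $(\theta_tB)_s=B_{t+s}-B_t$. For a square-integrable matrix kernel $f$, write $\mathcal I(f)=\int f(-s)\,dB_s$.

**Step 1: A stationary clairvoyant control.** There are square-integrable random vectors $F,U$ with $F\in K$, $\mathbb E|U|^2\le\Lambda$, and
$$F\circ\theta_t-F=\sigma B_t+\int_0^tU\circ\theta_s\,ds .\tag{8}$$

Indeed, take controls on $[0,T]$ with energy at most $J_T^{\rm off}+1$, and form
$$F_T=\frac1T\int_0^TX_s\circ\theta_{-s}\,ds,\qquad U_T=\frac1T\int_0^Tu_s\circ\theta_{-s}\,ds .$$
For fixed $t$, these satisfy (8) up to boundary terms of $L^2$ norm $O(T^{-1/2})$. Take a weak limit.

If $R$ is the reflection $(RB)_t=B_{-t}$, then $(F\circ R,-U\circ R)$ also satisfies (8). By averaging, assume $F\circ R=F$.

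Let $\mathcal I(f)$ and $\mathcal I(g)$ be the first Wiener chaos components of $F$ and $U$. Then $f$ is odd, $\|g\|_2^2\le\Lambda$, and (8) gives $f'=\sigma\delta_0+g$. With $\hat f(\xi)=\int e^{-i\xi t}f(t)\,dt$, the function
$$m(\xi)=i\xi\hat f(\xi)=\sigma+\hat g(\xi)$$
is therefore even.

**Step 2: Linearization.** Call a triple $(k,a,\delta)$ *good* if there are square-integrable $H,V$ with
$$\mathcal I(k)+H\in aK,\qquad H\circ\theta_t-H=\int_0^tV\circ\theta_s\,ds,\qquad\|V\|_2\le\delta .$$
Good triples form a convex cone. The cone is closed in $L^2\times\mathbb R^2$, by weak compactness of bounded sets of pairs $(H,V)$.

Fix an integer $\ell\ge1$. Bernstein's inequality says that $|p'(0)|\le2\ell\max_{[-1/2,1/2]}|p|$ for polynomials of degree at most $\ell$. By Hahn–Banach, there is a signed measure $\mu$ on $[-\frac12,\frac12]$, of total variation at most $2\ell$, with $\int p\,d\mu=p'(0)$ for these polynomials. For $j>\ell$,
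$$\Big|\int\alpha^j\,d\mu(\alpha)\Big|\le\ell2^{-\ell}.$$

Let $P_\alpha F=\mathbb E[F(\alpha B+\sqrt{1-\alpha^2}B'')\mid B]$, with $B''$ an independent copy of $B$. This operator commutes with shifts and multiplies the $j$th chaos by $\alpha^j$. Set
$$H=\int P_\alpha F\,d\mu-\mathcal I(f),\qquad V=\int P_\alpha U\,d\mu-\mathcal I(g).$$
Symmetry and convexity of $K$ give $\mathcal I(f)+H\in2\ell K$. Equation (8) gives the required relation between $H$ and $V$. Orthogonality of the chaoses bounds $\|V\|_2$. Hence
$$(f,\ 2\ell,\ \ell2^{-\ell}\sqrt\Lambda)\quad\text{is good.}\tag{9}$$

**Step 3: Removing anticipation.** Two operations preserve goodness.

- Brownian scaling takes $(k,a,\delta)$ to $(k(\cdot/s),\sqrt s\,a,\delta/\sqrt s)$.
- Multiplying $\hat k$ by $e^{i\varphi\operatorname{sgn}\xi}$ leaves $a$ and $\delta$ unchanged. This multiplier is a real orthogonal operator commuting with translations, so it induces a measure-preserving transformation of white noise that commutes with shifts.

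With $\epsilon=\operatorname{sgn}\xi$, define
$$\hat k(\xi)=\int_0^\infty\frac{i\epsilon}{(s+i\epsilon)^2}\;s\hat f(s\xi)\,ds .\tag{10}$$
Here $s\hat f(s\xi)$ is the transform of $f(\cdot/s)$, and the other factor has the form $e^{i\varphi_s\operatorname{sgn}\xi}/(1+s^2)$. Since
$$\int_0^\infty\frac{s^{\pm1/2}}{1+s^2}\,ds=\frac\pi{\sqrt2}=:c_0,$$
the integral (10) converges in $L^2$, and (9) implies that
$$(k,\ 2c_0\ell,\ c_0\ell2^{-\ell}\sqrt\Lambda)\quad\text{is good.}\tag{11}$$

Because $m$ is even, substituting $\nu=s|\xi|$ in (10) gives
$$\hat k(\xi)=\int_0^\infty\frac{m(\nu)}{(\nu+i\xi)^2}\,d\nu .$$
The function $(\nu+i\xi)^{-2}$ is the transform of $te^{-\nu t}1_{t>0}$. Thus $k$ vanishes on the negative axis. To justify this, first restrict $m$ to $1/j\le|\nu|\le j$, and then use the $L^2$ boundedness of (10).

Finally, $\int_0^\infty i\epsilon(s+i\epsilon)^{-2}ds=1$. Multiplying (10) by $i\xi$ therefore shows that $k'=\sigma\delta_0+\gamma$, where $\|\gamma\|_2\le c_0\|g\|_2$. The kernel $\gamma$ also vanishes on the negative axis. Hence $Z_t=\mathcal I(k)\circ\theta_t$ is an adapted Gaussian process with
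$$dZ_t=\sigma\,dB_t+\Gamma_t\,dt,\qquad\Gamma_t=\mathcal I(\gamma)\circ\theta_t,\qquad\mathbb E|\Gamma_t|^2\le c_0^2\Lambda .$$

**Step 4: Enforcing the constraint.** Choose
$$\ell=\lceil\log_2\kappa\rceil+5,\qquad b=\frac{c_0^2\ell^22^{-\ell}}{7\kappa}\le1,$$
and let $\mathcal A=\{Z+\sqrt bB'\in3c_0\ell K\text{ on }[0,T]\}$. Apply Lemma 3 with $h_t=H\circ\theta_t$ from (11) and $a'=c_0\ell$. Using (7),
$$\limsup_{T\to\infty}\frac{-2\log\mathbb P(\mathcal A)}T\le\Big(\frac{c_0^2\ell^24^{-\ell}}b+\frac{45\kappa^2b}{c_0^2\ell^2}\Big)\Lambda\le14\kappa2^{-\ell}\Lambda\le\frac\Lambda2 .$$

Under $\mathbb Q=\mathbb P(\cdot\mid\mathcal A)$, let $(v,v')$ be the drift of $(B,B')$ given by (F4). Then $Z+\sqrt bB'$ is a causal control in $3c_0\ell K$. Its noise covariance is $\Sigma+bI$, and its drift is $\Gamma+\sigma v+\sqrt b\,v'$.

The event $\mathcal A$ is symmetric and convex, so (F3) gives $\mathbb E_{\mathbb Q}|\Gamma_t|^2\le c_0^2\Lambda$. Also $|\sigma v+\sqrt b\,v'|^2\le2(|v|^2+|v'|^2)$, so this part has asymptotic energy rate at most $\Lambda$. Therefore
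$$\Lambda_{\rm on}(3c_0\ell K,\Sigma+bI)\le(c_0+1)^2\Lambda .$$
By Lemma 1,
$$\Lambda_{\rm on}(K,\Sigma)\le9c_0^2(c_0+1)^2\ell^2\Lambda\le461(6+\log_2\kappa)^2\Lambda .\qquad\square$$

## APPENDIX D: PROOF OF THEOREM 3

We first construct a Brownian instance and then realize it as a network. Constants $c,C,C_0,C_1$ are absolute.

### A. One Time Scale

**Lemma 4.** *There is a constant $C_0\ge1$ with the following property. Let $0<\varepsilon<1$, let $L\ge1$ and $n\ge C_0L\varepsilon^{-5}$ be integers, and put $M=C_0/\varepsilon$. For Brownian noise in $\mathbb R^n$ with covariance $I/n$, there exist:*

- *a clairvoyant control $x$ with $|x|\le M$ and energy at most $2$ on each interval $[j,j+1]$;*
- *a control $x'$ with $|x'|\le\varepsilon/3$ and energy at most $C_0\varepsilon^{-4}$ on each such interval;*
- *a Lipschitz path $Y$ of symmetric traceless matrices such that, for every unit vector $a$,*
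$$|a\cdot x|\le\varepsilon+a^\top Ya,\qquad-\varepsilon I\preceq Y\preceq MI,\tag{12}$$
$$\|Y\|_F^2\le C_0\varepsilon^{-5}L,\qquad\|\dot Y\|_F^2\le C_0\varepsilon^{-5}/L .\tag{13}$$

*Proof.* Let $w$ be the noise increment path on a unit interval. By Kolmogorov's estimate, the moments of $[w]$ are bounded uniformly in $n$. The seminorm is a supremum of Gaussian functionals of variance at most $1/n$. Gaussian concentration thus gives $\mathbb P([w]>R)\le e^{-n/2}$ for an absolute constant $R$.

Take $h$ from Lemma 2 with accuracy $\varepsilon/6$, and set
$$x'(t)=(w-h)(t)-t(w-h)(1).$$
Set $x(t)=w(t)-tw(1)$ if $[w]\le R$, and $x=x'$ otherwise. Both paths vanish at the endpoints, so they can be concatenated. The energy of $x$ is at most $1+C\varepsilon^{-4}e^{-n/4}\le2$.

On each interval, $|x|\le2R$ and $[x]\le 2R$, unless $|x|\le\varepsilon/3$ throughout. Hence $x$ stays within $\varepsilon/3$ of a subspace of dimension at most $C\varepsilon^{-3}$.

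Group the intervals into blocks of length $L$. Let $\Pi_b$ project onto the span of the subspaces in block $b$, so that its rank is at most $CL\varepsilon^{-3}$. During that block,
$$|a\cdot x|\le\frac\varepsilon3+2R|\Pi_ba|\le\frac{2\varepsilon}3+\frac{3R^2}\varepsilon a^\top\Pi_ba .$$
Let $\chi_b$ equal one on block $b$ and decrease linearly to zero across each adjacent block. Put $\tilde Y=(3R^2/\varepsilon)\sum_b\chi_b\Pi_b$.

For large $C_0$, we have $0\preceq\tilde Y\preceq MI$ and $\operatorname{tr}\tilde Y/n\le\varepsilon/3$, and $\tilde Y$ satisfies (13). Take $Y=\tilde Y-(\operatorname{tr}\tilde Y/n)I$. □

### B. Many Time Scales

**Step 1: The instance.** Fix a small $\varepsilon$, and put
$$\delta=\frac1{13M},\qquad m=\Big\lfloor\frac1{4\delta\varepsilon}\Big\rfloor .$$
Then $m$ is of order $\varepsilon^{-2}$, and $\delta m\ge1/(8\varepsilon)$.

We define levels $j=1,\dots,m$ recursively. Let $\mathcal C_i=\{\pm n_i^{-1/2}\}^{n_i}$. Let $\mathcal P_j$ be the space of functions of $a_{<j}\in\prod_{i<j}\mathcal C_i$ that have degree at most two in each $a_i$. Write $d_j$ for its dimension, so $d_1=1$. With $\tau_0=1$ and $C_1$ large, set
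$$L_j=\lceil C_1d_j\varepsilon^{-5}\rceil,\qquad n_j=\lceil C_0L_j\varepsilon^{-5}\rceil,\qquad\tau_j=\frac{\tau_{j-1}\varepsilon^3}{C_1L_j}.$$
Since $d_{j+1}\le d_jn_j^2\le C\varepsilon^{-20}d_j^3$, we have
$$d_j,\ n_j,\ 1/\tau_j\le\exp\exp(Cm).\tag{14}$$
Give $\mathcal P_j$ the norm $\|\phi\|^2=d_j\operatorname{mean}(\phi^2)$. Expansion in the Walsh basis shows that
$$\max|\phi|\le\|\phi\|\le\sqrt{d_j}\max|\phi| .\tag{15}$$

Level $j$ consists of a vector $x_j\in\mathbb R^{n_j}$ and an element $y_j$ of the tensor product of $\mathcal P_j$ with the symmetric traceless $n_j\times n_j$ matrices. The matrices carry the Frobenius norm. For $v=(x_j,y_j)_{j\le m}$, define
$$|v|^2=\sum_j\tau_j^2\big(|x_j|^2+\|y_j\|^2\big),$$
$$F_j(v;a)=\delta\sum_{i\le j}\big(a_i\cdot x_i-a_i^\top y_i(a_{<i})a_i\big).$$
Then $F_j(v;\cdot)\in\mathcal P_{j+1}$. By (15) and $\tau_i\le\tau_{i-1}/2$,
$$|F_j(v;a)|\le|v_{\le j}|/\tau_j .\tag{16}$$

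Add one coordinate $\zeta_a$ for each $a\in\mathcal C=\prod_j\mathcal C_j$, and use the Euclidean norm $(|v|^2+\beta^2|\zeta|^2)^{1/2}$, where $\beta=\max(1/\delta,|\mathcal C|)$. Let
$$K=\{(v,\zeta):\ v\in Q,\ \ |F_m(v;a)+\zeta_a|\le5\text{ for all }a\}.$$
Here $Q$ is a centered cube large enough to contain the unit ball and the bounded trajectories of Step 2. The body $K$ is a parallelepiped.

Noise acts only on the $x_j$, independently across levels, with covariance $I/(n_j\tau_j)$. In orthonormal coordinates its covariance $\Sigma_0$ satisfies $\Sigma_0\preceq I$.

**Step 2: The clairvoyant cost is at most $3m$.** At level $j$, take $x_j,x_j',Y_j$ from Lemma 4, with time rescaled by $\tau_j$. The weighted energy rate of $x_j$ is at most $2$. Keep $\zeta=0$.

Let $\tilde F_{j-1}$ be $F_{j-1}$ with each $x_i$ replaced by $x_i-x_i'$. It is absolutely continuous in time, and
$$|\tilde F_{j-1}-F_{j-1}|\le\delta m\varepsilon/3\le\tfrac12 .$$
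Starting from $F_0=\tilde F_0=0$, set
$$y_j=2\tilde F_{j-1}\otimes Y_j .$$

We claim that $|F_j|\le2+11j\delta\varepsilon\le5$ for all $a$ and all times. Assume this for $j-1$, so that $|2\tilde F_{j-1}|\le11$. Write $Y=a_j^\top Y_ja_j$. Then
$$F_j-F_{j-1}=\delta\big(a_j\cdot x_j-2\tilde F_{j-1}Y\big),$$
whose absolute value is at most $13\delta M=1$. If $|F_{j-1}|<1$, the claim follows. If $F_{j-1}\ge1$, then $2\tilde F_{j-1}\ge1$, and (12) gives
$$0\le F_j\le F_{j-1}+\delta\big(\varepsilon+(1-2\tilde F_{j-1})Y\big)\le F_{j-1}+11\delta\varepsilon .$$
The case $F_{j-1}\le-1$ is symmetric. This proves the claim.

Suppose inductively that every earlier level has energy rate at most $3$. By (16), the long-run mean of $\max_a|d\tilde F_{j-1}/dt|^2$ is at most
$$Cm\varepsilon^{-4}/\tau_{j-1}^2\le C\varepsilon^{-6}/\tau_{j-1}^2 .$$
By (13) and (15), the weighted energy rate of $y_j$ is at most
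$$Cd_j\varepsilon^{-5}\Big(\frac1{L_j}+\frac{\tau_j^2L_j\varepsilon^{-6}}{\tau_{j-1}^2}\Big)\le\frac C{C_1}\le1 .$$
Hence $\Lambda_{\rm off}(K,\Sigma_0)\le3m$.

**Step 3: The causal cost is at least $cm^2$.** Take a causal control of mean zero. Let $u^{(j)}$ be the level-$j$ part of its drift, measured in the weighted norm.

Fix $\Delta>0$ and $t\ge2\Delta$, and put $t_j=t-\Delta\sum_{i>j}\tau_i$ for $0\le j\le m$. Then $t-t_{j-1}\le2\Delta\tau_j$. Let $a_j\in\mathcal C_j$ be the sign pattern of the level-$j$ noise increment on $(t_{j-1},t_j]$.

The vector $a_j$ is uniform and independent of the history up to $t_{j-1}$, which includes $a_{<j}$. Since $y_j$ is traceless,
$$\mathbb E[a_j\cdot x_j(t_{j-1})]=0,\qquad\mathbb E\big[a_j^\top y_j(t_{j-1})(a_{<j})a_j\big]=0 .$$
Likewise $\mathbb E\zeta_a(t_0)=0$. The level-$j$ noise on $(t_{j-1},t]$ has expected inner product $\sqrt{2\Delta/\pi}$ with $a_j$.

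Evaluate the constraint at time $t$ at this random index $a$. Bounding the drift terms with (15) and $1/\beta\le\delta$ gives
$$5\ge\delta m\sqrt{\frac{2\Delta}\pi}-\delta\sum_j\frac{\sqrt2}{\tau_j}\,\mathbb E\int_{t-2\Delta\tau_j}^t|u^{(j)}|\;-\;\delta\,\mathbb E\int_{t-2\Delta}^t|u| .$$
Average over $t$, apply Cauchy–Schwarz, and let the horizon tend to infinity along nearly optimal controls. We obtain
$$40\varepsilon\ge\frac5{\delta m}\ge\sqrt{\frac{2\Delta}\pi}-5\Delta\sqrt{\frac{\Lambda_{\rm on}(K,\Sigma_0)}m}.$$
Taking $\Delta=3200\pi\varepsilon^2$ yields
$$\Lambda_{\rm on}(K,\Sigma_0)\ge\frac m{(400\pi\varepsilon)^2}\ge cm^2 .$$

**Step 4: The condition number.** By (16), $K$ contains $\{|v|\le\tau_m\}\times\{\max_a|\zeta_a|\le4\}$. Inscribing a cube in the first factor and using (14),
$$\lambda_D(K)\le C(\dim v)^2/\tau_m^2+C|\mathcal C|/\beta^2\le\exp\exp(Cm).$$
Put $\Sigma=\Sigma_0+\lambda_D(K)^{-1/2}I$. Its condition number is at most $\exp\exp(Cm)$. By Lemma 1,
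$$\Lambda_{\rm off}(2K,\Sigma)^{1/2}\le\sqrt{3m}+1 .$$
Thus every symmetric convex body $K'$ with $K\subset K'\subset2K$ satisfies
$$\Lambda_{\rm off}(K',\Sigma)\le Cm,\qquad\Lambda_{\rm on}(K',\Sigma)\ge cm^2 .\tag{17}$$

### C. Realization as a Power Network

Use orthonormal coordinates in $\mathbb R^r$, and write $K=\sum_{i=1}^r[-k_i,k_i]$. Let $b_j$ be orthonormal eigenvectors of $\Sigma$, with eigenvalues $\sigma_j$.

Rescale $b_1,\dots,b_r,k_1,\dots,k_r$ by nonzero scalars to obtain vectors $a_1,\dots,a_{2r}$ on a common hyperplane that misses the origin. Enclose them in the relative interior of a simplex in that hyperplane, with vertices $t_1,\dots,t_r$. Then
$$a_i=\sum_lw_{il}t_l,\qquad w_{il}>0,\qquad\sum_lw_{il}=1 .$$

Build a network with $2r$ buses that have lossless storage, together with $r$ *hubs*.

- Join bus $i$ to hub $l$ by a line of susceptance $w_{il}$ and large thermal limit.
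- Join the hubs in a path by lines of unit susceptance and unit limit.
- Place generators only at buses $j\le r$, with $q_j=|a_j|^2$.
- Give these buses a large mean demand $G^\circ$ and independent, i.i.d., equiprobable fluctuations $\pm\sqrt{\sigma_j}/|a_j|$. The other storage buses have no demand.

Take generator and rate limits large enough to be slack.

If the storage buses inject $x$ and the hub angles are $\theta$, the hubs receive $w^\top x-L^\circ\theta$. Here $L^\circ$ is the connected Laplacian obtained by eliminating the storage buses. The path limits confine $\theta$, modulo constants, to a bounded polytope.

Choose a generic positive vector $\lambda^\circ$, so that $\lambda^\circ\cdot L^\circ\theta$ has a unique minimizer $\theta^\circ$ on this polytope. Give the hubs the constant net demands $-L^\circ\theta^\circ$. Set $\lambda=w\lambda^\circ$, and choose $p_j$ so that generator $j$ has marginal cost $\lambda_j$ at $G^\circ$. Scaling $\lambda^\circ$ makes every $p_j$ positive.

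Suppose withdrawals at the storage buses differ from their means by $u$. Let $o\ge0$ and $o^\circ\ge0$ be the energy discarded at those buses and at the hubs. The balance equations are
$$x=\Delta G-u-o,\qquad w^\top x=L^\circ(\theta-\theta^\circ)+o^\circ .$$
The change in cost is therefore
$$\lambda\cdot u+\Big[\lambda\cdot o+\lambda^\circ\cdot o^\circ+\lambda^\circ\cdot L^\circ(\theta-\theta^\circ)\Big]+\Big|\sum_{j\le r}\Delta G_ja_j\Big|^2 .$$
Let $A=(a_1,\dots,a_{2r})$ and $\varrho=|o|+|o^\circ|+|L^\circ(\theta-\theta^\circ)|$. The bracket is at least a positive multiple of $\varrho$, while the balance equations give $\sum_j\Delta G_ja_j=Au+O(\varrho)$. For small $u$, the minimum is thus attained at $\varrho=0$ and equals $\lambda\cdot u+|Au|^2$.

By Jensen's inequality, (1) is solved by taking $z_\omega(u)$ to be $u$ minus the demand fluctuation. The network is therefore regular, with matrix $A$ and covariance $\sum_j\sigma_jb_jb_j^\top=\Sigma$. Dispatch near $z=0$ is feasible because the generators can compensate for small storage actions.

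Finally, set $e_{r+i}=|k_i|/|a_{r+i}|$, and take $e_1,\dots,e_r$ small. Then $K\subset A\mathcal B\subset2K$. Theorem 1 and (17) give $\rho\ge cm$ with $\kappa\le\exp\exp(Cm)$.

For large $\kappa_0$, choose $\varepsilon$ so that $m$ is a sufficiently small constant multiple of $\log\log\kappa_0$. For the remaining bounded range of $\kappa_0$, the single bus of Section V-A suffices after decreasing $c$. □
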